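# Incremental k-Median under Unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental algorithm for $k$-Median receives one demand at a time and may merge clusters but never split them. Fotakis showed that $O(k)$ clusters suffice for a constant performance ratio. We ask whether this remains true when whole clustered sets of demands are united, in an order not known in advance, and we show that it does not. With $\gamma k$ clusters and $n$ demands, the best ratio of a randomized algorithm is $\Theta(\log n/\log\gamma)$ whenever $\log n\le\gamma\le n^{\epsilon}$, for a small constant $\epsilon$. For a large constant $\gamma$, it lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. As a function of $k$ alone, the best ratio is polynomial: it is $\Omega(k)$ for any fixed number of clusters, and $k^{O(1)}$ with $O(k\log k)$ clusters. The lower bounds place no restriction on time or memory. They rest on a potential, combining variance and entropy, which no merge can decrease.

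## 1 Introduction

Incremental clustering [6] models applications in which the decision to put two demands together cannot be undone. Its input grows by one demand at a time. Data sets, however, also grow by being joined to each other. Two catalogues may be combined, or a node in a network may receive the clusters formed by its children. Then both sides have already made irrevocable decisions, each in ignorance of the other. We study what this costs for $k$-Median.

An instance of *$k$-Median under Unions* consists of $n$ demands in a metric space and a rooted binary tree whose leaves are the demands. The set of demands below a node is a *site*. A leaf has one cluster, whose median is its demand. Every other site inherits the clusters of its two children, may merge some of them, and must be left with at most $K=\gamma k$ clusters. A merged cluster keeps the median of one of its components. The decisions at a site may depend on the metric space, on everything in the site's subtree, and on a random string shared by all sites. They may not depend on the rest of the tree. If every union adds a single demand, we recover Incremental $k$-Median [8, 13].

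The cost of a site $V$ is the total distance from its demands to the medians of their clusters. Let $\mathrm{OPT}(V)$ be the least cost of serving $V$ from $k$ points. An algorithm has *performance ratio* $c$ if its expected cost is at most $c\cdot\mathrm{OPT}(V)$ at every site of every instance.

**Comparison to Mergeable Summaries.** Our model relates to incremental clustering as mergeable summaries [1] relate to streaming. The constraint is different, though. A summary must be small, but it need not say which demand belongs to which cluster. For instance, the distributed algorithms of [4, 19] produce good medians, to which the demands are assigned afresh. We let a site remember everything, and require that cluster membership is respected.

**Previous Work.** Charikar and Panigrahy [8] proved that deterministic incremental algorithms with $k$ clusters have ratio $\Omega(k)$. The divide-and-conquer algorithm of Guha et al. [14] has ratio $2^{O(1/\epsilon)}$ with $n^\epsilon$ clusters, for $k$ much smaller than $n^\epsilon$. Charikar et al. [7] obtained a constant ratio with $O(k\log^2n)$ clusters, and Fotakis [13] with $O(k)$ clusters. These algorithms either process demands one by one or choose their own tree. To our knowledge, merge-only $k$-Median on an unknown tree has not been considered.

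**Related Work on $k$-Median.** Costa and Farokhnejad [10] give a divide-and-conquer algorithm whose ratio is linear in the number of levels. It reassigns demands at each level. They also prove a lower bound of $\Omega(\log n/(\log k+\log\log n))$ for deterministic algorithms running in $\tilde O(nk)$ time, which randomization circumvents. Moseley et al. [17] study one-by-one arrivals with no merges and a known bound on the optimal cost.

**Contribution.** We prove that, for a suitable $k$, every randomized algorithm with $\gamma k$ clusters has ratio $\Omega(\log n/\log(\gamma+\log n))$ (Theorem 1). We give an algorithm of ratio $O(1+\log n/\log\gamma)$ for every $\gamma$ above a constant (Theorem 3). Thus $k\log^2 n$ clusters give ratio $\Theta(\log n/\log\log n)$, and $kn^\epsilon$ clusters give $\Theta(1/\epsilon)$ for small $\epsilon$. The polynomial overhead of [14], which [7, 13] removed for one-by-one arrivals, is necessary under unions.

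We also show that no number of clusters depending only on $k$ gives a ratio of $o(k)$ (Theorem 2). A ratio independent of $n$ is nevertheless possible: a second algorithm achieves $k^{O(1)}$ with $O(k\log k)$ clusters (Theorem 4). Its exponent is large and does not match the lower bound.

Two observations in Section A.3 delimit the problem. If the whole instance is known in advance, $k$ clusters give a constant ratio. For Facility Location under unions, the ratio is polynomial in $n$.

We borrow several ideas. Our potential is modelled on the Lagrangian of entropy-constrained quantization [9], and we use a standard comparison between the Jensen–Shannon divergence and the Bhattacharyya coefficient (cf. [15]). The hard metric is a random covering [2] of a graph made locally acyclic by sparse sampling, as in [11]. The first algorithm combines [13] with the logarithmic method [5] and unbiased merging of weighted items [1, 18]. The second uses radii in the style of Mettu and Plaxton [16], and its analysis telescopes growth rates as in [12].

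**Notation.** Demands have distinct identifiers and may share a location. We write $d$ for the metric, $\mathrm{Ball}(x,t)$ for the closed ball, and $\log$ for $\log_2$. When a site is fixed, $C^*$ is an optimal set of *centers* for it and $d_u^*=d(u,C^*)$. The *free cost* of a clustering is $\sum_A\min_x\sum_{u\in A}d(u,x)$, where $A$ ranges over the clusters and $x$ over the whole space. Our lower bounds hold for the free cost. For upper bounds it also suffices.

**Proposition 1.** *Given any rule for merging clusters, the medians can be chosen so that the expected cost is at most twice the expected free cost.*

*Proof.* At each merge, keep the median of a component chosen with probability proportional to its size, using random bits which the rule does not see. Each median is then a uniformly random member of its cluster. For every $x$, we have $\frac1{|A|}\sum_{u,v\in A}d(u,v)\le2\sum_{u\in A}d(u,x)$. □

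## 2 Lower Bounds for k-Median under Unions

This section proves the following two theorems.

**Theorem 1.** *There is a constant $c$ with the following property. For all $\gamma\ge1$ and $n\ge2$ with $\log n\ge c\log(\gamma+\log n)$, there are an integer $k$ and a finite metric space on which every randomized algorithm with $\gamma k$ clusters has performance ratio*
$$\Omega\left(\frac{\log n}{\log(\gamma+\log n)}\right)$$
*on instances of at most $n$ demands.*

**Theorem 2.** *For all $K\ge k$, there is a finite metric space on which every randomized algorithm with $K$ clusters has performance ratio $\Omega(k)$.*

For intuition, suppose that two sites each cut a cycle of demands into arcs. At their union, the two cycles turn out to lie side by side, with an unpredictable rotation. The optimal cost per demand hardly changes, but the arcs do not line up, so merging makes them wider.

There are two obstacles to repeating this. An algorithm may use few clusters now in order to avoid merging later. It also knows the metric space, so its sites may agree on where to cut. An entropy term in the potential handles the first obstacle, and a random metric space handles the second.

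**Templates.** A *template* for $(k,K)$ consists of a finite set $F$ on a Euclidean sphere of radius $R$ about the origin, a connected graph $H$ on $F$, and a finite group $\Gamma$ of orthogonal maps which act as automorphisms of $H$. It has positive parameters $r,\lambda,\sigma$ such that:

- **(T1)** There are $k$ vertices such that every vertex is within distance $r$ in $H$ of one of them.
- **(T2)** $\|x-y\|^2\le\lambda\, d_H(x,y)$ for all $x,y\in F$.
- **(T3)** If $x,y$ lie in the convex hull of $F$ and $\|x\|^2,\|y\|^2\ge R^2-\sigma$, then for uniform $g\in\Gamma$,
$$\mathbb E_g\exp(-\|x-gy\|^2/8)\le\frac1{10K}.$$

**Lemma 1.** *Given a template, let $T=\lceil\sigma+3\ln K\rceil$. There is a finite metric space on which every randomized algorithm with $K$ clusters has performance ratio at least $(\frac{\sigma}{200\lambda}-1)/(r+1)$ on instances of at most $2^T|F|$ demands.*

Theorem 1 follows by taking $H$ to be a hypercube, and Theorem 2 by taking a cycle. The calculations are in Section A.2.

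**The Potential.** Let $P$ be a clustering of a set of demands, where each demand $u$ carries a label $x_u\in F$. For a cluster $A$, let $w_A$ be its fraction of the demands and $x_A$ the mean of its labels. The variance of the labels in $A$ is $R^2-\|x_A\|^2$, and we put
$$\mathrm{Var}(P)=\sum_Aw_A(R^2-\|x_A\|^2).$$
Let $G$ be a standard Gaussian vector. Let $p_P$ be the density of $x_A+G$, where $A$ is drawn independently with probability $w_A$. With $\mathrm{Ent}$ denoting differential entropy in nats, define
$$\Psi(P)=\tfrac12\mathrm{Var}(P)+\mathrm{Ent}(p_P)-\mathrm{Ent}(G).$$
The difference of entropies is the mutual information between $A$ and $x_A+G$. Hence, if $P$ has $|P|$ clusters,
$$0\le\Psi(P)\le\tfrac12\mathrm{Var}(P)+\ln|P|.\tag{1}$$
We write $gP$ for $P$ with $g\in\Gamma$ applied to every label, and $P\sqcup Q$ for the disjoint union of two clusterings. Applying $g$ changes neither $\mathrm{Var}$ nor $\Psi$.

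**Lemma 2.** *Merging clusters does not decrease $\Psi$.*

*Proof.* Let $Q$ be obtained from $P$ by merges. Up to an additive constant, the function $L(z)=\ln p_Q(z)+\|z\|^2/2$ equals $\ln\sum_{B\in Q}w_B\exp(\langle z,x_B\rangle-\|x_B\|^2/2)$. Thus $L$ is convex. By Gibbs' inequality,
$$\mathrm{Ent}(p_P)\le-\int p_P\ln p_Q=\sum_{A\in P}w_A\,\mathbb E\left[\tfrac12\|x_A+G\|^2-L(x_A+G)\right].$$
The same sum over the clusters of $Q$ equals $\mathrm{Ent}(p_Q)$. For every $B\in Q$, Jensen's inequality gives $\sum_{A\subseteq B}w_AL(x_A+G)\ge w_BL(x_B+G)$. Therefore
$$\mathrm{Ent}(p_P)-\mathrm{Ent}(p_Q)\le\tfrac12\sum_{A\in P}w_A\|x_A\|^2-\tfrac12\sum_{B\in Q}w_B\|x_B\|^2=\tfrac12(\mathrm{Var}(Q)-\mathrm{Var}(P)).\qquad□$$

**Lemma 3.** *Let $P$ and $Q$ have equally many demands and at most $K$ clusters each. Then*
$$\mathbb E_g\Psi(P\sqcup gQ)\ge\frac{\Psi(P)+\Psi(Q)}2+\ln2-\frac1{10}-\sqrt{\frac{\mathrm{Var}(P)}\sigma}-\sqrt{\frac{\mathrm{Var}(Q)}\sigma}.$$

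*Proof.* Let $p=p_P$ and $q=p_{gQ}$. The union has density $(p+q)/2$, and its variance is the mean of the two variances. So its potential exceeds the mean of the two potentials by
$$\ln2-\frac12\int\left(p\ln\left(1+\frac qp\right)+q\ln\left(1+\frac pq\right)\right)\ \ge\ \ln2-\int\sqrt{pq},$$
where we used $\ln(1+x)\le\sqrt x$.

Call a cluster *wide* if its variance exceeds $\sigma$. Write $p=p_0+p_1$ and $q=q_0+q_1$, where $p_1,q_1$ are the contributions of the wide clusters. Then $\sqrt{pq}\le\sqrt{p_0q_0}+\sqrt{p_1q}+\sqrt{pq_1}$. By the inequalities of Cauchy–Schwarz and Markov, the last two terms have integrals at most $\sqrt{\mathrm{Var}(P)/\sigma}$ and $\sqrt{\mathrm{Var}(Q)/\sigma}$.

The geometric mean of the unit Gaussian densities centered at $x$ and $y$ has integral $\exp(-\|x-y\|^2/8)$. Summing over clusters $A\in P$ and $B\in Q$ which are not wide,
$$\int\sqrt{p_0q_0}\le\sum_{A,B}\sqrt{w_Aw_B}\,\exp(-\|x_A-gx_B\|^2/8).$$
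Since $\sum_{A,B}\sqrt{w_Aw_B}\le K$, (T3) bounds the expectation of this by $1/10$. □

**The Metric Space.** We build a random multigraph with levels $0,\dots,T$, where level $t$ has $mC^t$ nodes. The integers $m$ and $C$ are fixed below. Each node $c$ of level $t+1$ draws two children $a,b$ from level $t$ and an element $g\in\Gamma$, all uniformly and independently. We say that $c$ has *type* $(a,b,g)$.

The points of the space are the pairs $(c,x)$, where $c$ is a node and $x\in F$. For every edge $xy$ of $H$, join $(c,x)$ to $(c,y)$ by an edge of length 1. If $c$ has type $(a,b,g)$, join $(a,x)$ to $(c,x)$ and $(b,x)$ to $(c,gx)$ by *short* edges of length $1/T$. The metric is the shortest-path distance, truncated at the diameter $\Delta$ of $H$.

Each node $c$ defines a labelled set $V_c$ of demands, together with a tree. At level 0, $V_c$ has one demand at each point $(c,x)$, with label $x$, and these are united in any fixed order. For type $(a,b,g)$, $V_c$ is the disjoint union of $V_a$ and $V_b$, with $g$ applied to the labels from $V_b$. Following at most $T$ short edges, we see that
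$$d(u,(c,x_u))\le1\quad\text{for every }u\in V_c.\tag{2}$$
A node is *good* if the nodes within $T\Delta$ hops of it span no cycle of the multigraph. The next lemma is proven in Section A.1.

**Lemma 4.** *For suitable $m$ and $C$, some outcome of the construction has both of the following properties.*

A. *Let $t<T$, and give each node $a$ of level $t$ any clustering $P_a$ of $V_a$ with at most $K$ clusters. Then the average of $\Psi(P_a\sqcup gP_b)$ over the types of the nodes of level $t+1$ is at least its expectation for independent uniform $a,b,g$, minus $1/20$.*

B. *At every level, the fraction of nodes which are not good is at most $\sigma/(200R^2)$.*

**The Proof of Lemma 1.** Fix the space of Lemma 4 and an algorithm. Once the random string is fixed, the algorithm assigns a clustering $P_c$ to each $V_c$, regardless of which parent of $c$ is used next. If two downward paths from $c$ meet, we do not use $V_c$ as an instance and let $P_c$ be a single cluster. Such a node is not good. In all cases, $P_c$ arises from $P_a\sqcup gP_b$ by merges.

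Let $\psi_t$ and $v_t$ be the expectations of $\Psi(P_c)$ and $\mathrm{Var}(P_c)$ over the random string and a uniform node $c$ of level $t$. Lemmas 2, 3 and 4.A, with the concavity of the square root, give
$$\psi_{t+1}\ge\psi_t+\ln2-\tfrac1{10}-\tfrac1{20}-2\sqrt{v_t/\sigma}.$$
If $v_t\le\sigma/100$ for all $t\le T$, then $\psi_T\ge T/3>\sigma/200+\ln K$, contrary to (1). So $v_t>\sigma/100$ for some $t$. Variances are at most $R^2$, so by Lemma 4.B some good node $c$ has $\mathbb E\,\mathrm{Var}(P_c)\ge\sigma/200$.

We claim that $d((c,x),(c,y))=d_H(x,y)$. A path of length less than $\Delta$ from $(c,x)$ visits only nodes within $T\Delta$ hops of $c$, and these form a tree. Move every point of the path to the copy of $F$ at $c$, by following short edges along this tree. This collapses the short edges and maps the other edges to edges of $H$. So there are no shortcuts, and the claim follows.

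By (2) and (T2), all $u,v\in V_c$ now satisfy $d(u,v)\ge\|x_u-x_v\|^2/\lambda-2$. Whatever its median, a cluster $A$ costs at least
$$\frac1{2|A|}\sum_{u,v\in A}d(u,v)\ \ge\ \frac1\lambda\sum_{u\in A}\|x_u-x_A\|^2-|A|.$$
Hence the expected free cost of $V_c$ is at least $|V_c|(\frac\sigma{200\lambda}-1)$. On the other hand, (2) and (T1) give $\mathrm{OPT}(V_c)\le|V_c|(r+1)$. □

## 3 An Algorithm with a Logarithmic Performance Ratio

We use the following result of Fotakis [13]. There are constants $\nu,c_0$ and a deterministic polynomial-time incremental algorithm $\mathrm{IM}(k)$ which, without knowing $n$, always has at most $\nu k$ clusters and cost at most $c_0$ times the optimum.

The algorithm Relay (Fig. 1) keeps several runs of $\mathrm{IM}(k)$, called *tracks*, each with a level. Every demand $u$ is represented in one open track by a *proxy* at a location $y(u)$. Every cluster is tied to proxies which lie in one cluster of one track. A leaf $u$ opens a track of level 0, gives it a proxy at $y(u)=u$, and ties $\{u\}$ to it.

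When a track closes, each of its clusters moves to the location of a random one of its proxies. Moving it to its median could lose a constant factor per level, whereas with the random choice the losses only add up.

```
At a site V, with M = ⌊γ/ν⌋ and ℓ = ⌊log_M |V|⌋:
  If no inherited track has level ℓ, open an empty one.
  Let τ be a track of level ℓ.
  For each cluster A of a track of level less than ℓ:
    pick v ∈ A uniformly; y(u) ← y(v) for all u ∈ A;
    give τ these |A| new proxies;
    tie A to one of them, chosen uniformly.
  Close the tracks of level less than ℓ.
  Merge the clusters tied to the same cluster of τ.
```
**Fig. 1.** The algorithm Relay.

**Theorem 3.** *For every $\gamma\ge2\nu$, Relay runs in polynomial time, uses at most $\gamma k$ clusters, and has performance ratio $O(1+\log n/\log\gamma)$.*

*Proof.* The open tracks of a site $V$ all have level $\ell$. They were opened at disjoint sites of size at least $M^\ell$, so there are fewer than $M$ of them. This bounds the number of clusters.

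Let $C^*$ be optimal for $V$. Consider a track $\tau$ in the subtree of $V$, at its closing time or, if it is still open, after $V$ is processed. The set $D_\tau$ of demands which it represents depends only on the tree. For $u\in D_\tau$, let $y_\tau(u)$ be the location of its proxy. Let $m_\tau(u)$ be the median of the cluster of $\tau$ to which $u$'s cluster is tied. Put $X_\tau=\sum_{u\in D_\tau}d(y_\tau(u),m_\tau(u))$.

Moving a cluster $A$ preserves the conditional expectation of $\sum_{u\in A}d(y(u),C^*)$. By induction on the level,
$$\mathbb E\sum_{u\in D_\tau}d(y_\tau(u),C^*)=\sum_{u\in D_\tau}d_u^*.$$
The ties chosen within $\tau$ are uniform and do not affect the input of $\tau$. Given this input, the expectation of $X_\tau$ is therefore the cost of $\mathrm{IM}(k)$ on it. Hence $\mathbb EX_\tau\le c_0\sum_{u\in D_\tau}d_u^*$.

When $\tau$ closes, the expected total movement of its proxies is at most $2X_\tau$, by the inequality in Proposition 1. The free cost of $V$ is at most the total movement of all proxies plus the sum of $X_\tau$ over the open tracks. Each demand meets at most $1+\log_Mn$ tracks. So the expected free cost is at most $2c_0(1+\log_Mn)\,\mathrm{OPT}(V)$, and Proposition 1 completes the proof. □

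## 4 An Algorithm with a Performance Ratio Independent of n

At each site $V$, the algorithm Anchor (Fig. 2) computes a set $Z_V$ of at most $k$ points whose cost $B_V=\sum_{u\in V}d(u,Z_V)$ is at most $c_1\mathrm{OPT}(V)$. Here $c_1$ is a constant, obtained for instance by local search [3]. A *scale* is 0 or $2^j$ for an integer $j$. We call $\mathrm{Ball}(z,t)$ *heavy* in $V$ if $z\in Z_V$, $t$ is a scale, and
$$t\,|V\cap\mathrm{Ball}(z,t)|\ge B_V.$$

Each cluster $A$ has an *anchor* $z(A)$ and a *radius* $t(A)$. A leaf $u$ has anchor $u$ and radius 0. For each demand, $h(u)$ is the largest radius of any cluster which has contained it so far. The algorithm maintains that for every cluster $A$ and scale $s>t(A)$,
$$|\{u\in A:h(u)=s\}|\le\tfrac1{50}\sqrt{t(A)/s}\;|A|.\tag{3}$$

```
At a site V:
 1. Compute Z_V and B_V.
 2. For each inherited cluster A:
      find the least scale t ≥ t(A) such that some heavy
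      Ball(z,t) contains at least 3/4 of the demands of A;
      z(A) ← z; t(A) ← t; h(u) ← max{h(u), t} for all u ∈ A.
 3. Merge the clusters with the same anchor and radius.
 4. While there are clusters A, A' such that t(A') < t(A),
    d(z(A), z(A')) ≤ t(A), and A ∪ A' with radius t(A')
    satisfies (3):
      merge them, keeping the anchor and radius of A'.
```
**Fig. 2.** The algorithm Anchor. Medians are chosen as in Proposition 1.

**Theorem 4.** *For $k\ge2$, Anchor runs in polynomial time, uses $O(k\log k)$ clusters, and has performance ratio $k^{O(1)}$. Its merges are deterministic.*

The main point is that few demands acquire a large radius. Whenever a radius grows, many demands of the cluster either lie in a sparse region or see the number of nearby optimal centers double. The latter can happen only $O(\log k)$ times.

**Preliminaries.** Steps 2 and 3 preserve (3), and Step 4 checks it. Summing (3) over $s$ shows that at most $|A|/20$ demands of $A$ have $h(u)>t(A)$.

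A *state* is a triple $(A,z(A),t(A))$ which occurs at some moment, and its ball is $\mathrm{Ball}(z(A),t(A))$. After Step 3, each ball contains $3/4$ of its cluster. Every demand that a cluster $A'$ absorbs in Step 4 has $h(u)>t(A')$. So the ball of every state contains a fraction at least $\frac34\cdot\frac{19}{20}>0.7$ of its cluster. This has two consequences.

- **(S1)** The anchors of two consecutive states of a demand are at distance at most twice the larger radius. In Step 2 this holds because the two balls intersect, and in Steps 3 and 4 it is immediate.
- **(S2)** If the balls of some states all lie in a region $X$, and $U$ is the union of their clusters, then $|U\cap X|\ge0.7|U|$. Indeed, any two clusters are nested or disjoint, so the maximal ones partition $U$.

**Lemma 5.** *For every state $(A,z,t)$, $\mathrm{Ball}(z,5t)$ contains at least $0.86|A|$ demands of $A$.*

*Proof.* Let $Y$ be the set of $u\in A$ with $h(u)\le t$ and $d(u,z)>5t$, where $h$ is taken at the moment of the state. If $t=0$, then $Y$ is empty by (S1). Otherwise, the anchor of each $u\in Y$ has moved from $u$ to $z$ in steps of at most $2t$. So $u$ had a state of radius at most $t$ whose anchor was at distance in $(2t,4t]$ from $z$. The ball of that state lies in $X=\{x:t<d(x,z)\le5t\}$. By (S2),
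$$|Y|\le\tfrac37|A\cap X|\le\tfrac37(0.3|A|-|Y|),$$
so $|Y|\le0.09|A|$. At most $0.05|A|$ further demands have $h(u)>t$. □

From now on, fix a site $V$, write $\mathrm{OPT}=\mathrm{OPT}(V)$, and consider the moment when $V$ has been processed. For $t>0$, a demand $u$ is *$t$-sparse* if some site $W$ with $u\in W\subseteq V$ satisfies $t\,|W\cap\mathrm{Ball}(u,t)|\le B_W$.

**Lemma 6.** *At most $(2+c_1k)\,\mathrm{OPT}/t$ demands are $t$-sparse. If $s>0$ is a scale and $u$ is not $(s/4)$-sparse, then every site $W$ with $u\in W\subseteq V$ has a heavy ball of radius $s$ containing $\mathrm{Ball}(u,s/2)$.*

*Proof.* At most $2\,\mathrm{OPT}/t$ demands have $d_u^*>t/2$. For $c\in C^*$, let $D_c=V\cap\mathrm{Ball}(c,t/2)$. If $W$ witnesses that some $u\in D_c$ is $t$-sparse, then $|D_c\cap W|\le B_W/t$. The maximal such sites are disjoint, so their values $B_W$ sum to at most $c_1\mathrm{OPT}$. Summing over $c$ proves the first claim.

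For the second, $W$ has more than $4B_W/s$ demands in $\mathrm{Ball}(u,s/4)$. One of them must be within $s/4$ of some $z\in Z_W$. Then $\mathrm{Ball}(z,s)$ contains $\mathrm{Ball}(u,s/2)$ and is heavy. □

**Large Radii.** We can now carry out the doubling argument.

**Lemma 7.** *For every scale $t>0$, the set $U=\{u\in V:h(u)>t\}$ has size $O(k^{141})\,\mathrm{OPT}/t$.*

*Proof.* Let $N(u,s)=|C^*\cap\mathrm{Ball}(u,s)|$. Say that $u$ *doubles at* $s$ if $N(u,16s)\ge2N(u,s/8)$. We claim that for every positive scale $s\le t$, at least $|U|/10$ demands of $U$ are $(s/4)$-sparse or double at $s$.

For each $u\in U$, take the execution of Step 2 at which the radius of its cluster first exceeds $s$. This is no later than the moment when it first exceeds $t$, so the whole cluster lies in $U$. The maximal clusters obtained in this way partition $U$. It suffices to prove the claim for one such cluster $A$.

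At the site of that step, no heavy ball of radius $s$ contains $3/4$ of $A$. The previous radius of $A$ was at most $s$. By Lemma 5, some ball of radius $5s$ contains a subset $A_0\subseteq A$ with $|A_0|\ge0.86|A|$. Choose $u_0\in A_0$ maximizing $N(u_0,s/8)$.

If $\mathrm{Ball}(u_0,s/4)$ contains $3/4$ of $A$, then so does $\mathrm{Ball}(u,s/2)$ for each of these demands $u$. By Lemma 6, all of them are $(s/4)$-sparse. Otherwise, at least $0.11|A|$ demands $u\in A_0$ have $d(u,u_0)>s/4$. For each of them, $\mathrm{Ball}(u,s/8)$ and $\mathrm{Ball}(u_0,s/8)$ are disjoint subsets of $\mathrm{Ball}(u,16s)$. By the choice of $u_0$, $u$ doubles at $s$. This proves the claim.

Apply the claim to the $J=\lceil140\log k\rceil+1$ scales $t,t/2,\dots,t_0$, where $t_0=t/2^{J-1}$. At most $8\,\mathrm{OPT}/t_0$ demands have $d^*_u>t_0/8$. For every other demand, all the relevant counts lie between 1 and $k$. The sum of $\log\frac{N(u,16s)}{N(u,s/8)}$ over these scales then telescopes to at most $7\log k$. So $u$ doubles at most $7\log k\le J/20$ times. Using Lemma 6,
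$$\frac{J|U|}{10}\le J\,\frac{(4(2+c_1k)+8)\,\mathrm{OPT}}{t_0}+\frac{J|U|}{20}.$$
Hence $|U|=O(k)\,\mathrm{OPT}/t_0$, and $t/t_0\le2k^{140}$. □

**Regular Demands.** For a scale $t>0$, a demand is *$t$-regular* if each of its states has radius at most $t$ and an anchor within $2t$ of $C^*$. Let $c(x)$ be the center of $C^*$ nearest to $x$, with ties broken in a fixed way. Let $z_u$ be the current anchor of $u$'s cluster.

**Lemma 8.** *There is a power of two $\Lambda=O(k^{141})$, $\Lambda\ge1$, such that for every scale $t>0$, all but at most $\Lambda\,\mathrm{OPT}/t$ demands are $t$-regular. Every $t$-regular demand satisfies*
$$d(c(u),c(z_u))\le6(k-1)t\quad\text{and}\quad d(u,z_u)\le(6k-2)t.$$

*Proof.* Consider the states of radius at most $t$ whose anchors are farther than $2t$ from $C^*$. Their balls lie in $\{x:d(x,C^*)>t\}$. By (S2), their clusters contain at most $\mathrm{OPT}/(0.7t)$ demands in total. Together with Lemma 7, this proves the first claim.

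For a $t$-regular demand, (S1) shows that the centers nearest to consecutive anchors are within $6t$ of each other. So $c(u)$ and $c(z_u)$ are joined by a walk in $C^*$ with steps of at most $6t$. Removing its loops leaves at most $k-1$ steps. Finally, $u$ and $z_u$ are both anchors of states of $u$, so each is within $2t$ of its nearest center. □

**Assignment Cost.** Serve each cluster from the center nearest to its anchor. This costs at most $\mathrm{OPT}+\sum_ud(c(u),c(z_u))$. The terms of the sum take fewer than $k^2$ distinct positive values.

For such a value $\delta$, take the scale $t\in(\frac\delta{12k},\frac\delta{6k}]$. By Lemma 8, the demands whose term equals $\delta$ are not $t$-regular. They contribute at most $\delta\Lambda\,\mathrm{OPT}/t\le12k\Lambda\,\mathrm{OPT}$. So the free cost is at most $(1+12k^3\Lambda)\,\mathrm{OPT}$, and Proposition 1 gives a performance ratio of $O(k^{144})$.

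**The Number of Clusters.** Write $B=B_V\ge\mathrm{OPT}$. Different clusters have different pairs of anchor and radius. If $B=0$, the same holds at every site below $V$. All radii are then 0, and there are at most $k$ clusters.

Assume $B>0$. For $z\in Z_V$, let $\rho(z)>0$ be the least radius of a heavy ball about $z$. Every cluster anchored at $z$ has radius at least $\rho(z)$. Call a cluster $A'$ *large* if $|A'|\,t(A')\ge B/(4k)$.

**Lemma 9.** *For each $z\in Z_V$, some large cluster has radius at most $2\Lambda\rho(z)$ and an anchor within $24k\Lambda\rho(z)$ of $z$.*

*Proof.* We use induction on $\rho=\rho(z)$. There are at least $B/\rho$ demands in $\mathrm{Ball}(z,\rho)$. By Lemma 8, at least $B/(2\rho)$ of them are $2\Lambda\rho$-regular. Their clusters have radii at most $2\Lambda\rho$ and anchors within $12k\Lambda\rho$ of $z$.

If one of these anchors $z'$ has $\rho(z')\le\rho/2$, the cluster given by induction for $z'$ also serves for $z$. Otherwise, all these clusters have radius at least $\rho$. If none were large, their total size would be less than
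$$k\sum_{j\ge0}\frac B{4k\,2^j\rho}=\frac B{2\rho},$$
a contradiction. □

Let $\Lambda'=2\Lambda(400k\Lambda)^2$. Suppose that a cluster $A$ anchored at $z$ has $t(A)\ge\Lambda'\rho(z)$. Let $A'$ be given by Lemma 9, and let $t'$ be its radius. Then $t(A)\ge(400k\Lambda)^2t'$, and the two anchors are within $t(A)$ of each other.

We check (3) for $A\cup A'$ with radius $t'$. For $t'<s<t(A)$, no demand of $A$ has $h(u)=s$, so the inequality is inherited from $A'$. For $s\ge t(A)$, Lemma 8 applied to $s/2$ bounds the number of demands with $h(u)=s$ by
$$\frac{2\Lambda B}s\le8k\Lambda\,\frac{t'}s\,|A'|\le\tfrac1{50}\sqrt{t'/s}\;|A'|.$$
So Step 4 could not have stopped, a contradiction. Each $z\in Z_V$ therefore anchors at most $\log\Lambda'=O(\log k)$ clusters. This completes the proof of Theorem 4. □

## 5 Open Problems

With $O(k)$ clusters, a factor of $\log\log n$ separates Theorems 1 and 3. We have not tried to optimize the exponent in Theorem 4, and we do not know whether a ratio of $O(k)$ is possible, or whether $O(k)$ clusters suffice for a polynomial ratio. Our hard metric spaces are designed to prevent sites from agreeing on a partition. It would be interesting to determine the best ratio in high-dimensional Euclidean spaces, where coordinates allow some agreement.

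## A Appendix

### A.1 The Proof of Lemma 4

Condition on the levels up to $t$, and let $m_t=mC^t$. Each $V_a$ has at most $S=K^{2^T|F|}$ clusterings with at most $K$ clusters. So there are at most $S^{m_t}$ ways to choose all the $P_a$.

Fix one choice. The $Cm_t$ nodes of level $t+1$ give independent samples of $\Psi(P_a\sqcup gP_b)$. By (1), these lie in $[0,\omega]$, where $\omega=R^2/2+\ln(2K)$. By Hoeffding's inequality, their average falls more than $1/20$ below its expectation with probability at most $\exp(-Cm_t/(200\omega^2))$. Take an integer $C\ge200\omega^2(1+\ln S)$. By the union bound, property A fails with probability at most $Te^{-m}$.

Now let $m$ grow with all other parameters fixed. A node which is not good lies in a connected subgraph with $j$ nodes and $j$ edges, for some $j\le2T\Delta+1$. To see this, take an edge outside a breadth-first tree, together with the tree paths to its ends.

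There are $O(m^j)$ possible subgraphs of this kind, counting the first and second child edges of a node separately. Each is present with probability at most $m^{-j}$. So the expected number of nodes which are not good is $O(1)$. By Markov's inequality, property B fails with probability $O(1/m)$. For large $m$, some outcome has both properties. □

### A.2 The Two Templates

**The Proof of Theorem 1.** Let $\beta=\log(\gamma+\log n)$, and let $q$ be the largest integer with $21\beta2^q\le\log n$. Then $q\le\beta$. Taking $c$ large makes $q$ larger than any desired constant, and in particular $q\ge10$. Let $r=\lceil2\beta/q\rceil$, so that $2\beta\le qr\le3\beta$. Put
$$D=r(2^q-1),\qquad k=2^{D-qr},\qquad\eta=r/D,\qquad s^2=128\ln(1/\eta).$$
Let $F=\{-s,s\}^D$, let $H$ be the hypercube graph, and let $\Gamma$ consist of all signed permutations of the coordinates.

The product of $r$ Hamming codes of length $2^q-1$ has $k$ words and covering radius $r$, which gives (T1). Condition (T2) holds with $\lambda=4s^2$.

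We verify (T3) for $\sigma=s^2D/16$. Call a coordinate *sharp* if its absolute value is at least $s/2$, and *flat* if it is less than $s/4$. A coordinate of $x$ which is not sharp contributes more than $3s^2/4$ to $R^2-\|x\|^2$. So $x$ has at most $D/12$ such coordinates, and the same holds for $y$.

Fix the permutation, which pairs each coordinate of $x$ with a coordinate of $y$. The expectation over the signs is a product of $D$ factors, each at most 1. A difference of at least $s/4$ in a coordinate contributes at most $e^{-s^2/128}=\eta$. Therefore:

- a coordinate of $x$ which is not flat has factor at most $(1+\eta)/2$;
- a flat coordinate of $x$ with a sharp partner has factor at most $\eta$.

Now expose the partners of the flat coordinates one by one. Each partner fails to be sharp with conditional probability at most $\frac{D/12}{11D/12}=\frac1{11}$. So the conditional expectation of each such factor is at most $\frac1{11}+\eta\le\frac12$. Hence
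$$\mathbb E_g\exp(-\|x-gy\|^2/8)\le\left(\frac{1+\eta}2\right)^D\le2^{-D}e^r.$$
Since $K=\gamma k\le2^{D-qr/2}\le2^D32^{-r}$ and $(e/32)^r<1/10$, (T3) follows.

Here $\sigma=8D\ln(2^q-1)\le6qD$ and $\ln K\le D$. Thus $D+T\le7qD\le21\beta2^q\le\log n$, and the instances of Lemma 1 have at most $n$ demands. As $\sigma/\lambda=D/64$, the performance ratio is $\Omega(D/r)=\Omega(2^q)=\Omega(\log n/\beta)$. □

**The Proof of Theorem 2.** Let $N=20K$ and $R^2=4N^2\ln N$. Let $F$ consist of $N$ equally spaced points on the circle of radius $R$, let $H$ be the cycle through them, and let $\Gamma$ be its $N$ rotations.

Condition (T1) holds with $r=N/k$. Since $\|x-y\|$ is at most $2R$ and at most $\frac{2\pi R}Nd_H(x,y)$, (T2) holds with $\lambda=4\pi R^2/N$.

Let $\sigma=R^2/2$, and let $x,y$ be as in (T3). For all but at most one $g$, the angle $\theta$ between $x$ and $gy$ is at least $\pi/N$. In that case,
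$$\|x-gy\|^2\ge4\|x\|\|y\|\sin^2(\theta/2)\ge2R^2/N^2=8\ln N.$$
So the expectation in (T3) is at most $2/N=1/(10K)$. As $\sigma/\lambda=N/(8\pi)$ and $r+1\le2N/k$, Lemma 1 gives a ratio of at least $k/(3200\pi)-1$. □

### A.3 Known Instances and Facility Location

**Proposition 2.** *If the whole instance is known in advance, a performance ratio of 16 is achievable with $k$ clusters.*

*Proof.* Let $C_V$ be optimal for $V$, and write $\mathrm{cost}(X,C)=\sum_{u\in X}d(u,C)$. Mark the root. For each marked site $V$, mark the maximal sites $W$ below it with $\mathrm{cost}(W,C_V)>4\,\mathrm{OPT}(W)$. Call these the *successors* of $V$, and continue recursively.

Treat the marked sites bottom-up. At $V$, color each cluster of a successor with the point of $C_V$ nearest to the cluster's best median. Color every other demand of $V$ with its nearest point of $C_V$. At each site $X$ whose lowest marked ancestor is $V$, including $V$ itself, use the color classes as clusters. These clusterings arise by merges only.

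Serving a cluster $A$ of a successor from its color costs at most $\mathrm{cost}(A,C_V)$ plus twice its free cost. Inductively, each successor $W$ has free cost at most $2\,\mathrm{OPT}(W)\le\mathrm{cost}(W,C_V)/2$. So $X$ has free cost at most $2\,\mathrm{cost}(X,C_V)$. This equals $2\,\mathrm{OPT}(V)$ if $X=V$, and is at most $8\,\mathrm{OPT}(X)$ otherwise. Now apply Proposition 1. □

**Proposition 3.** *Suppose that the number of clusters is unrestricted and each cluster costs $f$, for both the algorithm and the optimum. Then every randomized algorithm has performance ratio $\Omega(n^{1/3})$ under unions.*

*Proof.* Take $m$ points at mutual distance 1, and let $f=m$. A site with one demand at each point has optimal cost less than $2m$. So an algorithm of ratio $c$ keeps at most $2c$ clusters there in expectation. At any later time, at most one demand from each of these clusters lies at its median.

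Unite $m^2$ such sites, so that $n=m^3$. The optimal cost is at most $m^2$, and the algorithm's expected cost is at least $m^2(m-2c)$. Hence $c\ge m/3$. □
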